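# What Survives in an Infinitely Deep Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Steinhardt and Ghahramani attach data to an infinitely deep tree through the limit of a martingale, and observe that the weights of hierarchical gamma, beta and Dirichlet processes collapse to 0 or 1. For a fixed discrete root measure of finite mass, we determine how far this can be repaired by changing the likelihood or the concentrations. At constant concentration, each atom leaves behind one real number, its *clock*. The clocks generate the tail σ-field, so every likelihood that depends only on the tail of a path is a randomized function of them. If the concentration varies with depth, even adaptively, but is shared by the atoms, then only finitely many atoms survive unless it outgrows a tower of exponentials. This bound is sharp for deterministic schedules with $c_n/n^2$ nondecreasing. Finally, we find the exact polynomial exponent of the number of binary features needed to recover the tree on $N$ data points in their beta process model. On the same prior, $O(\log^2N)$ bits per datum suffice when they are read from the clocks.

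## 1 Introduction

A hierarchy is useful only to the extent that its levels leave a trace in the data. When the hierarchy is infinitely deep, it is not obvious what that trace can be. Steinhardt and Ghahramani (2012) proposed drawing a path for each datum from the nested Chinese restaurant process (nCRP; Blei et al., 2010), and generating the datum from the limit of a martingale along that path.

For the standard priors, the natural martingale is the vector of weights, and its limit is degenerate. A hierarchical gamma process loses all its mass. The weights of a hierarchical beta process (HBP; Thibaux and Jordan, 2007) become zeros and ones, and a hierarchical Dirichlet process (HDP; Teh et al., 2006) ends at a single atom. The collapse proceeds like a tower of exponentials (Steinhardt and Ghahramani, 2011). The 2012 paper ends by asking for a version of the HBP that behaves well at infinite depth.

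Two repairs keep the familiar conditional distributions. One is to find a better martingale. The other is to let the concentration grow with depth, so that the weights stop moving before they collapse. We establish the limits of both.

Our main result describes everything that survives at constant concentration. The timing of an atom's collapse converges to a real-valued clock. The clocks are independent exponentials in the gamma model, and they produce a Plackett–Luce ranking in the Dirichlet model (Theorem 2.2). They generate the entire tail σ-field, even with infinitely many atoms (Theorem 2.3). Reporting them is therefore the most informative likelihood that can be built from limits of functions of the weights.

Our second result is a lower bound on the concentrations. For every rule that chooses one concentration per node, we give an exact criterion for infinitely many atoms to survive (Theorem 3.1). Exponential growth fails this criterion, as does a tower whose height is the depth plus any constant (Theorem 3.2).

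Several ingredients come from earlier work. The gamma model is a continuous-state branching process in discrete time. We construct clocks with the exponential martingale and nonlinear renormalization of Grey (1974, 1977), and Foucart and Ma (2019) prove the corresponding limit theorem in continuous time. The ranking is an analogue of the successive Eves of Labbé (2014). Exponential races driven by a gamma process underlie the ranking model of Caron and Teh (2012), and nested logarithms appear in finite gamma hierarchies in Zhou et al. (2016). Using order to study the tail of a scalar process goes back at least to Rösler (1979) and Aldous (1983). What we add is the passage to beta and Dirichlet hierarchies, the completeness of the clocks, and the sharp thresholds.

Section 2 constructs the clocks and states their completeness. Section 3 treats varying concentrations. Section 4 compares the original likelihood with the clocks on the task of recovering an nCRP tree.

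## 2 The Clocks and Their Properties

### 2.1 The Three Models

Let $I$ be a finite or countable set of atoms. Each node of the tree carries a weight vector indexed by $I$, and children are independent given their parent. We write $\theta_0,\theta_1,\ldots$ for the vectors along a path. The root is fixed throughout, with $\theta_0(i)>0$ and $M=\sum_i\theta_0(i)<\infty$. For a concentration $c>0$, a child of $\theta$ is drawn in one of three ways.

1. **Gamma.** The coordinates are independent, with shape $c\theta(i)$ and rate $c$.
2. **Beta.** The coordinates are independent $\mathrm{Beta}(c\theta(i),c(1-\theta(i)))$. Here $\theta_0(i)<1$.
3. **Dirichlet.** The vector is $\mathrm{DP}(c\theta)$. Here $M=1$ and $|I|\ge2$.

A single coordinate of the Dirichlet model is a beta chain. In all three models $\theta_n(i)$ is a nonnegative martingale, and we call its limit $\theta_\infty(i)$.

### 2.2 Construction

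Define the mutually inverse increasing functions
$$f_c(\lambda)=c\log(1+\lambda/c),\qquad g_c(\lambda)=c(e^{\lambda/c}-1).$$
We drop the subscript when $c$ is fixed, and write $f^n,g^n$ for iterates. The following lemma, proved in Appendix B, lets one recursion control all three models.

**Lemma 2.1.** *Let $\lambda\ge0$. If $G$ is gamma with shape $cx$ and rate $c$, then $\mathbb E e^{-\lambda G}=e^{-xf_c(\lambda)}$. If $B\sim\mathrm{Beta}(cx,c(1-x))$, then*
$$\mathbb Ee^{-\lambda B}\le e^{-xf_c(\lambda)},\qquad \mathbb E(1-B)^{1+\lambda}\ge(1-x)^{1+f_c(\lambda)}.$$

The **clock** of atom $i$ is
$$U(i)=\lim_{n\to\infty}f^n\big(1/\theta_n(i)\big).$$
A large clock indicates an early collapse.

**Theorem 2.2.** *Let $c$ be constant. Almost surely, every clock exists and is finite. The law of each clock has no point mass in $(0,\infty)$. Moreover:*

*(a) In the gamma model, the $U(i)$ are independent exponentials with rates $\theta_0(i)$.*

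*(b) In the beta and Dirichlet models, $\theta_\infty(i)=\mathbf 1\{U(i)=0\}$ almost surely. With $x=\theta_0(i)$,*
$$(1-x)^{1+u}\le\mathbb P[U(i)>u]\le e^{-ux}\qquad(u\ge0).\tag{1}$$

*(c) In the Dirichlet model, the clocks are almost surely distinct, and for distinct atoms $i_1,\ldots,i_k$,*
$$\mathbb P[U(i_1)<\cdots<U(i_k)]=\prod_{j=1}^k\frac{\theta_0(i_j)}{\theta_0(i_j)+\cdots+\theta_0(i_k)}.\tag{2}$$

*Proof.* Fix $i$, and put $x_n=\theta_n(i)$ and $x=x_0$. For $\lambda>0$, the sequence $\lambda_n=g^n(\lambda)$ increases to infinity. If $\lambda'>\lambda$, convexity and $g(0)=0$ give $\lambda_n'/\lambda_n\ge\lambda'/\lambda$, so $\lambda'_n-\lambda_n\to\infty$. Since $g(b)/g(a)\ge e^{(b-a)/c}$ for $b>a>0$, it follows that
$$\lambda_n'/\lambda_n\to\infty.\tag{3}$$

By Lemma 2.1, $e^{-\lambda_nx_n}$ is a bounded supermartingale. Thus, almost surely, $\lambda_nx_n$ converges in $[0,\infty]$ for every rational $\lambda>0$. Suppose rationals $\lambda<\lambda'$ lay strictly between the lower and upper limits of $f^n(1/x_n)$. Then $\lambda_nx_n>1$ infinitely often, and $\lambda'_nx_n<1$ infinitely often. By (3), this contradicts the convergence of $\lambda_nx_n$. Hence $U=U(i)$ exists in $[0,\infty]$. Applying (3) with a number between $U$ and $\lambda$ gives
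$$\lambda_nx_n\to0\ \text{ on }\{U>\lambda\},\qquad\lambda_nx_n\to\infty\ \text{ on }\{U<\lambda\}.\tag{4}$$

Fatou's lemma now yields $\mathbb P[U>\lambda]\le e^{-\lambda x}$, so $U$ is finite. In the gamma model the supermartingale is a martingale, and (4) also gives $\mathbb P[U\ge\lambda]\ge e^{-\lambda x}$. This proves (a).

For a beta chain, $(1-x_n)^{1+\lambda_n}$ is a bounded submartingale that tends to zero on $\{U<\lambda\}$. Therefore $\mathbb P[U\ge\lambda]\ge(1-x)^{1+\lambda}$, and letting $\lambda\downarrow u$ proves (1).

Let $\bar U$ be the clock of the beta chain $1-x_n$. The event $U>0$ forces $x_n\to0$ and has probability at least $1-x$. The event $\bar U>0$ forces $x_n\to1$ and has probability at least $x$. So exactly one of them occurs almost surely, which completes (b).

The chain restarted at depth $n$ has clock $g^n(U)$. For $u>0$ and $v=g^n(u)$, (1) therefore gives
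$$\mathbb P[U=u]\le\sup_{0\le y\le1}\big(e^{-vy}-(1-y)^{1+v}\big).$$
The supremum tends to zero as $v\to\infty$. Indeed, both terms vanish uniformly for $y\ge v^{-2/3}$, and their ratio tends to one uniformly for smaller $y$. Hence there is no point mass at $u$.

In (c), distinctness follows from (a) and Lemma A.2, whose proof uses only what we have shown so far. Consider the product in (2) with $\theta_n$ in place of $\theta_0$. Given $\theta_{n-1}$, its first $k-1$ factors are independent beta variables, whose means are the corresponding factors at depth $n-1$. The product is thus a bounded martingale. By (4), $U(i)<U(j)$ implies $\theta_n(j)/\theta_n(i)\to0$. The martingale therefore converges to the indicator of $U(i_1)<\cdots<U(i_k)$. Taking expectations proves (2). □

### 2.3 All Possible Likelihoods

A beta coordinate can collapse in either direction, so in the beta model we record the signed clock $W(i)=U(i)-\bar U(i)$. In the other two models we set $W(i)=U(i)$.

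Call a likelihood **Markov** if the datum lies in a Polish space and, for every $n$, its law given the path is almost surely a function of $(\theta_n,\theta_{n+1},\ldots)$. This says that a node screens off its ancestors from the data below it. Every likelihood of the form $X\sim H(\lim_n h_n(\theta_n))$ is Markov. Steinhardt and Ghahramani also allow the parameter to be enlarged so that it stores its ancestors. That gives a different latent chain, and is outside our scope.

**Theorem 2.3.** *In each of the three models with constant $c$,*
$$\bigcap_n\sigma(\theta_n,\theta_{n+1},\ldots)=\sigma\big(W(i):i\in I\big)$$
*up to null sets. Consequently, the Markov likelihoods are exactly those of the form $X\sim H(W)$ for a probability kernel $H$.*

The proof is in Appendix A. Each of these likelihoods fits the martingale construction once the depth is included in the parameter. Indeed, the bounded martingales $\mathbb E[\arctan W(i)\mid\theta_n]$ converge to $\arctan W(i)$.

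**Example 1:** In the gamma model, $\theta_\infty=0$ carries no information. Yet given $\theta_n$, the variables $g^n(U(i))$ are independent exponentials with rates $\theta_n(i)$. A datum can thus supply one exponential observation of each weight of an ancestor. By Theorem 2.3, no Markov likelihood supplies more, however large $c$ is.

**Example 2:** In the Dirichlet model, $\theta_\infty$ is the point mass at the unique atom whose clock is zero. This atom is the first entry of the ranking (2). The unchanged prior therefore also gives an infinitely deep model for ranked data.

## 3 A Lower Bound on the Concentrations

We now let the step to depth $n$ use a concentration $c_n$, shared by all atoms. A **concentration rule** consists of a filtration $(\mathcal F_n)$ to which the weights are adapted, and $\mathcal F_{n-1}$-measurable variables $c_n\in(0,\infty)$. Given $\mathcal F_{n-1}$, the vector $\theta_n$ is drawn as in Section 2.1 with $c=c_n$. This covers deterministic schedules, hyperpriors, and rules that inspect the ancestors' weights.

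An atom **survives** if $\theta_\infty(i)>0$. For $\lambda\ge0$, set $\lambda_0=\lambda$ and $\lambda_n=g_{c_n}(\lambda_{n-1})$. This is nondecreasing in both $n$ and $\lambda$. Define
$$\Lambda=\sup\{\lambda\ge0:\ \sup_n\lambda_n<\infty\}.$$

**Theorem 3.1.** *In each model and for every concentration rule, almost surely, all atoms survive if $\Lambda=\infty$ and finitely many survive if $\Lambda<\infty$. For a deterministic schedule with $\Lambda<\infty$, the number $K$ of survivors satisfies*
$$\sum_i\big(1-e^{-\Lambda\theta_0(i)}\big)\le\mathbb EK\le(1+\Lambda)M.\tag{5}$$

The left side tends to $\Lambda M$ as the root is divided into finer atoms. For a finely divided HDP, (5) thus determines $\mathbb EK$ to within about one atom.

*Proof.* Since $\lambda_n$ is $\mathcal F_{n-1}$-measurable, $e^{-\lambda_n\theta_n(i)}$ is still a supermartingale. It tends to one if $\lambda<\Lambda$ and $\theta_\infty(i)=0$. Hence
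$$\mathbb P[\theta_\infty(i)=0,\ \Lambda>\lambda]\le e^{-\lambda\theta_0(i)}.$$
Letting $\lambda\to\infty$ proves survival on $\{\Lambda=\infty\}$. For a deterministic schedule, letting $\lambda\uparrow\Lambda$ proves the lower bound in (5), which is trivial if $\Lambda=0$.

Next put $V_n=1-(1-\theta_n(i))^{1+\lambda_n}$, or $V_n=1-e^{-\lambda_n\theta_n(i)}$ in the gamma model. By Lemma 2.1 this is a nonnegative supermartingale, and $V_0\le(1+\lambda)\theta_0(i)$. If $\theta_n(i)>1/\lambda_n$, then $V_n>1/2$. The maximal inequality gives
$$\mathbb P[\theta_n(i)>1/\lambda_n\text{ for some }n]\le2(1+\lambda)\theta_0(i).$$
These bounds are summable over $i$. So for each fixed $\lambda>0$, almost surely,
$$\text{all but finitely many }i\text{ satisfy }\theta_n(i)\le1/\lambda_n\text{ for every }n.\tag{6}$$
On $\{\Lambda<\infty\}$, applying (6) with an integer $\lambda>\Lambda$ shows that finitely many atoms survive.

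Finally, for a deterministic schedule and $\lambda>\Lambda$, survival of $i$ forces $V_n\to1$. It therefore has probability at most $(1+\lambda)\theta_0(i)$. Sum over $i$ and let $\lambda\downarrow\Lambda$. □

**Example 3:** Suppose the concentration doubles at each level. Then $z_n=\lambda_n/c_{n+1}$ satisfies $z_n=(e^{z_{n-1}}-1)/2$. Let $z_*=1.256\ldots$ be the positive fixed point. If $z_0\ge z_*$, then $\lambda_n\to\infty$. If $z_0<z_*$, then $z_n$ decays geometrically, and $\lambda_{n+1}\le e^{z_n}\lambda_n$ keeps $\lambda_n$ bounded. Thus $\Lambda=z_*c_1$. With $c_n=2^n$, an HDP retains fewer than 3.52 atoms on average, even though $\sum_n1/c_n<\infty$.

To see what growth is needed, let $T_0=1$ and $T_{n+1}=e^{T_n}$.

**Theorem 3.2.** *The following hold almost surely in each model.*

*(a) Under any concentration rule, suppose there are an integer $k\ge1$ and levels $n_1<n_2<\cdots$ with $c_{n_j}\le T_{j+k}$ for all $j\ge1$. Then all but finitely many atoms satisfy*
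$$\theta_n(i)\le1/T_j\qquad\text{for all }j\text{ and all }n\ge n_j.$$

*(b) Suppose the schedule is deterministic and $c_n/n^2$ is nondecreasing. If there is no $k$ with $c_n\le T_{n+k}$ for all $n$, then every atom survives.*

In (a), both $k$ and the levels may be random, and the remaining levels are unrestricted.

*Proof.* We use the fact that $g_c$ decreases as $c$ increases.

For (a), note that (6) holds simultaneously for the countably many values $\lambda=T_{k+1}^3$. For $T\ge4$,
$$g_T(T^3)=T(e^{T^2}-1)\ge e^{3T}.$$
Applying this with $T=T_{j+k}$ shows by induction that $\lambda_n\ge T_{j+k+1}^3$ for $n\ge n_j$. Now use (6).

For (b), it suffices to show that $\lambda_n$ is bounded for every $\lambda\ge\log(1+c_1)$. Put $a=1+1/c_1$. Since $c_n\ge c_1$,
$$a\lambda_n\le(1+c_1)e^{\lambda_{n-1}/c_1}\le e^{a\lambda_{n-1}}.$$
Choose $k\ge2$ with $a\lambda\le T_k$. Then $\lambda_n\le T_{n+k}$ for all $n$.

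By hypothesis, some $n$ has $c_n>e^T$, where $T=T_{n+k}$. Since $e^T\ge2T^2\ge2nT$,
$$\sum_{m\ge n}\frac1{c_m}\le\frac{n^2}{c_n}\sum_{m\ge n}\frac1{m^2}\le\frac{2n}{c_n}\le\frac1T.$$
The inequality $1/(e^z-1)\ge1/z-1/2$ gives $1/\lambda_m\ge1/\lambda_{m-1}-1/(2c_m)$. As $\lambda_{n-1}\le T$, summing yields $\lambda_m\le2T$ for all $m\ge n$. Thus $\Lambda=\infty$, and Theorem 3.1 applies. □

For instance, $c_n=T_{n+100}$ leaves finitely many atoms, while $c_n=T_{2n}$ keeps them all. With infinitely many atoms, a tower must appear either in the concentrations or in the reciprocal weights. Tuning a shared concentration therefore cannot remove the numerical difficulty that Steinhardt and Ghahramani encountered.

## 4 Tree Recovery for a Hierarchical Beta Process

We return to constant $c$ and to the model implemented by Steinhardt and Ghahramani: the beta model with $L$ features and $\theta_0(i)=1/2$. The paths of $N$ data points are drawn from $\mathrm{nCRP}(\gamma)$, independently of the weights. Thus the data reaching a node are divided among its children by a Chinese restaurant process with parameter $\gamma$.

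Let $D_{jk}$ be the depth of the last node shared by paths $j$ and $k$. To **recover the tree** is to output every $D_{jk}$ correctly. The parameters $c$ and $\gamma$ are fixed and known. Put
$$\rho=\frac c{c+1},\qquad\kappa=\frac{2\log(1+1/c)}{\log(1+\gamma)}.$$

**Theorem 4.1.** *Suppose each datum is the binary vector $\theta_\infty$ of its path. Fix $\varepsilon>0$ and let $N\to\infty$. If $L\le N^{\kappa-\varepsilon}$, every estimator recovers the tree with probability tending to zero. If $L\ge N^{\kappa+\varepsilon}$, some estimator does so with probability tending to one.*

The proof rests on two identities. First, $\mathbb P[D_{jk}\ge d]=(1+\gamma)^{-d}$. Second, a beta step multiplies the expectation of $x(1-x)$ by $\rho$. Hence, given the tree, data $j$ and $k$ disagree on each feature independently with probability
$$\rho^{D_{jk}}/2.\tag{7}$$

Set $h=2\log N/\log(1+\gamma)$, so that $\rho^h=N^{-\kappa}$. We need to know that many pairs stay together almost to depth $h$. This is a variant of the height estimates of Joseph (2011).

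**Lemma 4.2.** *For fixed $0<\eta<1$ and $d=\lfloor(1-\eta)h\rfloor$, the number $J$ of pairs with $D_{jk}\ge d$ tends to infinity in probability.*

*Proof.* Represent the nCRP by independent stick-breaking vectors $\pi$ at the nodes, and let $p_v$ be the resulting mass of node $v$. The paths are independent given these masses. A size-biased entry of $\pi$ is $\mathrm{Beta}(1,\gamma)$, so
$$\ell(t):=\mathbb E\sum_j\pi_j^t=\frac{\Gamma(t)\Gamma(1+\gamma)}{\Gamma(t+\gamma)}.$$
We use the martingale theorem of Biggins (1977), in the form given by Joseph (2011, Lemma 1). If $t>1$ and $\log\ell(t)>t\ell'(t)/\ell(t)$, then $\ell(t)^{-d}\sum_{|v|=d}p_v^t$ converges almost surely to a positive limit.

At $t=2$ the condition reads $2(\psi(2+\gamma)-\psi(2))>\log(1+\gamma)$, where $\psi$ is the digamma function. It holds because $\psi'(t)>1/t$ and $(1+\gamma/2)^2>1+\gamma$. Since $\ell(2)=1/(1+\gamma)$, the sum $S=\sum_{|v|=d}p_v^2$ satisfies $N^2S\to\infty$ almost surely.

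Given the masses, $J$ has mean $\binom N2S$ and variance at most
$$N^2S+N^3\sum_{|v|=d}p_v^3\le N^2S+(N^2S)^{3/2}.$$
Chebyshev's inequality finishes the proof. □

*Proof of Theorem 4.1.* Suppose $L\le N^{\kappa-\varepsilon}$. Choose $\eta\in(0,1)$ with $\eta(2+\kappa)<\varepsilon$, and take $d$ as in Lemma 4.2. Replace each datum by the datum of least index that passes through the same node at depth $d$. By (7), this changes the data with probability at most
$$N^2(1+\gamma)^{-d}L\rho^d=O\big(N^{\eta(2+\kappa)-\varepsilon}\big)=o(1).$$

Given the tree and the weights down to depth $d$, the retained data are independent $\mathrm{Bernoulli}(\theta_v)$ vectors, one for each occupied node $v$ at that depth. So, given the first $d$ levels of the tree, the modified data are independent of its deeper levels.

A Chinese restaurant process gives any specified partition of $m$ items probability at most
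$$b(m)=\prod_{j=1}^{m-1}\frac{\max(j,\gamma)}{j+\gamma}.$$
If $N_v$ data pass through $v$, any estimator therefore succeeds with probability at most $o(1)+\mathbb E\prod_vb(N_v)$, where $v$ ranges over the occupied nodes at depth $d$. We have $b(m)\le b(2)<1$ for $m\ge2$, and $b(m)\to0$. Thus the product tends to zero as $J=\sum_v\binom{N_v}2\to\infty$. Lemma 4.2 gives the lower bound.

Now suppose $L\ge N^{\kappa+\varepsilon}$, and put $\eta=\varepsilon/(2\kappa)$. By a union bound, all $D_{jk}$ are at most $(1+\eta)h$ with probability tending to one. On that event, every pair's number of disagreements is binomial with mean at least $N^{\varepsilon/2}/2$. By Chernoff's bound, all these counts are within a factor $\rho^{\pm1/3}$ of their means with probability tending to one. Inverting (7) and rounding recovers every $D_{jk}$. □

The clocks need far fewer features, and only a few discrete symbols from each. For a feature with signed clock $W$, define the **digits**
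$$Z_d=\big\lfloor\log g^d(|W|)\big\rfloor\bmod5,\qquad d=0,1,\ldots$$

**Theorem 4.3.** *There is a constant $C$, depending only on $c$, such that if $L\ge C\log N$, one estimator recovers any given tree on $N\ge2$ distinct paths with probability at least $1-1/N$. On this event it reads, for each feature of each datum, only the sign of $W$ and the digits $Z_d$ with $d\le\max_{j\ne k}D_{jk}$. Under $\mathrm{nCRP}(\gamma)$, it therefore succeeds with probability tending to one using $O(\log^2N)$ bits per datum.*

*Proof.* Consider one feature on two paths that separate after depth $D$. Let $V,V'$ be the absolute values of their clocks, and put
$$\Delta_d=|\log g^d(V)-\log g^d(V')|.$$
Convexity of $g$ makes $\Delta_d$ nondecreasing in $d$.

Let $x_D$ be the last shared weight, and let $m=\min(x_D,1-x_D)$. Then $m\to0$ in probability as $D\to\infty$. Given $x_D$, the variables $g^D(V)$ and $g^D(V')$ are independent. Theorem 2.2(b), applied from depth $D$, gives
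$$(1-m)^{1+t/m}\le\mathbb P[m\,g^D(V)>t\mid x_D]\le e^{-t}+m.$$
Hence $\Delta_D$ converges in law to $|\log(E/E')|$, where $E,E'$ are independent standard exponentials. In particular,
$$\mathbb P[2<\Delta_D<3]\longrightarrow\frac2{1+e^2}-\frac2{1+e^3}>0.14.$$

Since $\lambda f'(\lambda)\le c$, we also have
$$\Delta_{D-1}\le\frac{c\,\Delta_D}{g^{D-1}(\min(V,V'))}.$$
The marginal laws of $V$ and $V'$ live on $(0,\infty)$ and do not depend on $D$. So $\Delta_{D-1}\to0$ in probability. Choose $d_0\ge1$ such that, for all $D\ge d_0$,
$$\mathbb P[2<\Delta_D<3]\ge0.14,\qquad\mathbb P[\Delta_{D-1}\ge1]\le0.06.\tag{8}$$

Say that two digits *clash* if their difference is 2 or 3 modulo 5. If $2<\Delta_D<3$, the digits at level $D$ clash. If $\Delta_{D-1}<1$, no earlier digits clash.

For each pair of data, first compute the fraction of features whose signs disagree. Choose the $d\in\{0,\ldots,d_0\}$ for which $\rho^d/2$ is nearest to this fraction. By (7) and Hoeffding's inequality, this choice is $\min(D,d_0)$ except with probability $2e^{-\delta L}$, for some $\delta>0$ depending only on $c$.

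If the choice is below $d_0$, output it. Otherwise output the first level at which more than a tenth of the features clash. By (8) and Hoeffding's inequality, this step errs with probability at most $2e^{-0.0032L}$. A union bound over pairs proves the first two claims. The last follows because $\max D_{jk}\le2h$ with probability tending to one. □

## 5 Conclusion

At constant concentration and with a fixed discrete root of finite mass, a deep gamma, beta or Dirichlet hierarchy retains exactly its clocks. In the beta model, using them reduces the number of bits per datum needed for tree recovery from polynomial to polylogarithmic. Raising a shared concentration is a much more costly repair, since keeping infinitely many atoms requires outgrowing a tower.

These results concern information and the support of the prior. We have not given an efficient posterior sampler for clock likelihoods, and the tail σ-field under varying concentrations remains to be determined.

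## A Completeness of the Clocks

We first treat one coordinate. We then compare the Dirichlet model with independent gamma chains, and deduce Theorem 2.3.

**Lemma A.1.** *The tail σ-field $\mathcal G$ of a scalar gamma or beta chain $(x_n)$ equals $\sigma(W)$ up to null sets.*

*Proof.* The clock is tail measurable, so only one inclusion needs proof. The transition density has the form
$$p(x,y)=a(x)\,b(y)\,e^{cx\,t(y)},$$
with $t(y)=\log y$ for the gamma chain and $t(y)=\log(y/(1-y))$ for the beta chain. Let $q$ be the law of $x_{n-1}$. Given $x_n=y$ and all later states, $x_{n-1}$ has law proportional to $a(x)e^{cx\,t(y)}q(dx)$. This can be normalized for every $y$, because $p(x,y)$ is bounded in $x$.

Since $t$ is increasing, these laws have monotone likelihood ratio, and hence increase stochastically with $y$. By quantile coupling, we can generate the backward path from $x_n=y$ so that all its coordinates are nondecreasing in $y$.

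Let $Y=\prod_{j=1}^m\mathbf 1\{x_j>s_j\}$ for real numbers $s_j$. For $n\ge m$, the coupling shows that
$$\mathbb E[Y\mid x_n,x_{n+1},\ldots]=h_n(x_n)$$
with $h_n$ nondecreasing. By reverse martingale convergence, $h_n(x_n)\to Y_\infty=\mathbb E[Y\mid\mathcal G]$ almost surely.

Work on a set of probability one where this limit and the clocks exist and, in the beta case, exactly one of $U,\bar U$ is positive. If $W(\omega)>W(\omega')$, the definition of the clocks gives $x_n(\omega)<x_n(\omega')$ for all large $n$. Hence $Y_\infty(\omega)\le Y_\infty(\omega')$.

Define the nonincreasing function $F(w)=\sup\{Y_\infty(\omega):W(\omega)>w\}$, with $\sup\emptyset=0$. Then
$$F(W)\le Y_\infty\le F(W-).$$
The function $F$ has countably many jumps, and by Theorem 2.2 the law of $W$ has no point masses. Thus $Y_\infty=F(W)$ almost surely.

The variables $Y$ span a dense subspace of the square-integrable functions of the path. Projection onto $L^2(\mathcal G)$ therefore has its range in $L^2(\sigma(W))$. □

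In the Dirichlet model, let $A_a=\{\theta_n(a)\to1\}$. These events are disjoint. By Theorem 2.2(b) they have probabilities $\theta_0(a)$, so exactly one occurs almost surely.

**Lemma A.2.** *Fix $a\in I$. Let $P$ be the law of $y_n=(\theta_n(i))_{i\ne a}$, $n\ge0$, in the Dirichlet model. Let $Q$ be the law of the gamma model started from $y_0$ with the same $c$. Then the restriction of $P$ to $A_a$ is absolutely continuous with respect to $Q$.*

*Proof.* Put $s_n=\sum_{i\ne a}y_n(i)$. Under both laws, given the past, $y_n/s_n$ is $\mathrm{DP}(cy_{n-1})$ and is independent of $s_n$. Only the law of the total differs: it is beta under $P$ and gamma under $Q$. On the first $n$ steps, $P$ therefore has density $R_n=\prod_{j=1}^nr(s_{j-1},s_j)$ with respect to $Q$, where
$$r(s,t)=\frac{\Gamma(c)}{\Gamma(c(1-s))\,c^{cs}}\,(1-t)^{c(1-s)-1}e^{ct}$$
for $s,t<1$, and $r=0$ otherwise. The function $\log r$ is smooth near $(0,0)$ and vanishes there, so it is $O(s+t)$.

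Under $P$, $s_n$ is a beta chain. On $A_a$ it tends to zero, so its clock is positive. By (4), $s_n=o(1/g^n(\lambda))$ for some $\lambda>0$. Since $g^{n+1}(\lambda)/g^n(\lambda)\to\infty$, we get $\sum_ns_n<\infty$. Hence $\sup_nR_n<\infty$ holds $P$-almost surely on $A_a$.

For any constant $B$ and any event $E$ determined by the first $n$ steps,
$$P\big[E\cap\{\sup_jR_j\le B\}\big]\le\mathbb E_Q\big[\mathbf 1_ER_n\mathbf 1\{R_n\le B\}\big]\le B\,Q[E].$$
The bound by $B\,Q[E]$ extends to all events by the monotone class theorem. Taking $Q[E]=0$ and letting $B\to\infty$ proves the lemma. □

*Proof of Theorem 2.3.* In the gamma and beta models, the coordinate paths are independent. Let $Y=\prod_iY_i$ be a finite product of bounded functions of distinct coordinate paths. Its conditional expectation given $(\theta_n,\theta_{n+1},\ldots)$ factors over the coordinates. By Lemma A.1, it converges to $\prod_i\mathbb E[Y_i\mid W(i)]$. Such products span a dense subspace of $L^2$, which identifies the tail in these two models.

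In the Dirichlet model, let $E$ be a tail event and fix $a$. Since $y_n$ determines $\theta_n$, the event $E\cap A_a$ is a tail event of $(y_n)$. By the gamma case, it agrees $Q$-almost surely with an event determined by $(U(i))_{i\ne a}$. By Lemma A.2, the agreement holds $P$-almost surely on $A_a$. Moreover, $A_a=\{U(a)=0\}$ almost surely. Taking the union over $a$ shows that $E$ is determined by the clocks.

Finally, the conditional law of the datum given the path is a random element of a Polish space, which we embed measurably in $[0,1]$. For a Markov likelihood, it has a $\sigma(\theta_n,\theta_{n+1},\ldots)$-measurable version for every $n$. The upper limit of these versions is tail measurable, and hence almost surely a function of $W$. Conversely, $H(W)$ is Markov because $W$ is tail measurable. □

## B Transforms of Beta and Gamma Variables

*Proof of Lemma 2.1.* The first identity is the Laplace transform of the gamma distribution. Let $S$ be independent of $B$ and gamma distributed, with shape and rate both $c$. Then $BS$ has the law of $G$, and $\mathbb ES=1$. Jensen's inequality gives
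$$\mathbb Ee^{-\lambda B}\le\mathbb Ee^{-\lambda BS}=e^{-xf_c(\lambda)}.$$

For the remaining inequality, put $b=c(1-x)$ and
$$\phi(\lambda)=\log\mathbb E(1-B)^{1+\lambda}=\log\frac{\Gamma(b+1+\lambda)\Gamma(c)}{\Gamma(b)\Gamma(c+1+\lambda)}.$$
Then $\phi(0)=\log(1-x)$. Since $\psi'(1+t)=\sum_{j\ge1}(t+j)^{-2}\le1/t$,
$$\phi'(\lambda)=-\int_{b+\lambda}^{c+\lambda}\psi'(1+t)\,dt\ \ge\ \log\Big(1-\frac{cx}{c+\lambda}\Big)\ \ge\ \frac c{c+\lambda}\log(1-x),$$
where the last step uses concavity of the logarithm. As $f_c'(\lambda)=c/(c+\lambda)$, integration gives $\phi(\lambda)\ge(1+f_c(\lambda))\log(1-x)$. □
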